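# Exact Sparsity Limits of Lattice Sub-Sampling and Peeling for the Sparse 2D Discrete Fourier Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2D-FFAST algorithm of Ong, Pawar and Ramchandran computes an $N$-point 2D-DFT with $k$ randomly placed non-zero coefficients from $O(k)$ samples, provided $N$ splits into co-prime factors of similar size. This excludes $512\times512$ images. We ask what sub-sampling and peeling can achieve on such images when every sub-sampling lattice is allowed, and we answer for all images whose sides are powers of a prime $p$. With $O(k)$ samples, the failure probability can be made to vanish if and only if $k$ is at least of the order of the longer side and $k=o(N^{1-1/u_p})$. Here $u_p$ is the size of the smallest set without tangents in the projective plane of order $p$. For $p=2$ the exponent is $3/4$, the optimal failure probability is asymptotic to $1-e^{-k^4/4N^3}$, and three stages attain it up to a constant factor. Rectangular lattices stop at exponent $2/3$. We also determine the limits of decoders that resolve $t$ coefficients per bin, and treat sizes with several prime factors in the dense range.

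## I. Introduction

The FFAST approach [1], [2] samples a signal on a few lattices. Each lattice folds the spectrum into bins, and a peeling decoder repeatedly reads off a coefficient that is alone in its bin. The Chinese Remainder Theorem (CRT) makes the different foldings behave independently.

The price is a restriction on the dimensions. For instance, [1] replaces a $512\times256$ image by one of size $510\times245$. When $N$ is a prime power the CRT offers nothing, and in one dimension the lattices are then nested. In two dimensions, however, there are also many slanted lattices. Can they replace the CRT, and for which sparsities?

We show that they can, exactly within a window. On a square power-of-two image the window is
$$k=\Omega(N^{1/2}),\qquad k=o(N^{3/4}).$$
Outside it, no choice of lattices with $O(k)$ samples has vanishing failure probability. Thus spectra that are too sparse are an obstacle, as well as spectra that are too dense. For other primes, the upper end of the window is set by a classical problem of finite geometry.

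The results have the following limitations.

1. The lower bounds concern exact recovery by decoders that resolve a bounded number of coefficients per bin. They are not information-theoretic bounds.
2. The samples are noiseless, the arithmetic is exact, and the support is uniformly random.
3. The general optimal designs have a very large constant number of stages. Only the three-stage design has small constants. We report no simulations.
4. For sizes with several prime factors, we settle only the dense range.

### A. Related Work

Pawar and Ramchandran [2] introduced FFAST, which uses $2.45k$ samples with three stages, and [1] extended it to 2D. Both require co-prime factors. For Fourier transforms on $\mathbb Z_q^n$ with growing $n$, peeling works throughout the sub-linear range [6], [7].

The closest work on power-of-two images is by Ghazi et al. [3]. They peel rows and columns for $k=O(\sqrt N)$, with a constant failure probability. They also obtain $O(k)$ samples for larger $k$, by syndrome decoding of bins that hold an unbounded number of coefficients. Hsieh, Lu and Pei [4] decode a bounded number per bin in 1D and recover all but a small fraction of the spectrum. Wang, Patel and Petropulu [5] sample lines of random slope. They observe that a diagonal can break a row–column deadlock, and they evaluate recovery numerically.

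Stopping sets are due to Di et al. [8]. Sets without tangents were studied by Blokhuis, Seress and Wilbrink [9], and are known to be the stopping sets of projective-plane codes [10]. The last step of Appendix D is the standard density evolution argument [11].

To our knowledge, the following results are new:

- lower bounds valid for all lattices at once, together with matching designs;
- a guarantee for singleton peeling on power-of-two images beyond $k=O(\sqrt N)$, with failure probability of optimal order;
- a proof that for $k=o(\sqrt N)$ the constant failure probability of singleton peeling, noted in [1] as a drawback of [3], cannot be avoided.

## II. Signal Model and Problem Formulation

Let $G=\mathbb Z_{N_x}\times\mathbb Z_{N_y}$ and $N=N_xN_y$. The signal is
$$x[a][b]=\sum_{f\in S}X_f\,\chi_f(a,b),\qquad \chi_f(a,b)=e^{2\pi i(af_x/N_x+bf_y/N_y)}.$$
Each $f\in G$ belongs to $S$ independently with probability $\rho=k/N$. The values $X_f$ are independent and have densities on $\mathbb C$. Limits are taken along any sequence with $k\to\infty$ and $\rho\to0$.

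| Notation | Description |
|---|---|
| $L,\ W$ | $\max(N_x,N_y)$ and $\min(N_x,N_y)$ |
| $G[q]$ | the subgroup $\{f\in G: qf=0\}$ |
| $d$ | number of stages |
| $t$ | largest number of coefficients resolved in one bin |

A *stage* samples $x$ on translates $\tau+\Lambda$ of a subgroup $\Lambda$ of the pixel grid. The shifts $\tau$ are its *delays*. Its *kernel* is $K=\{f:\chi_f=1\text{ on }\Lambda\}$, and its *bins* are the $|\Lambda|=N/|K|$ cosets of $K$. A short DFT gives $\sum X_f\chi_f(\tau)$, summed over the part of $S$ in each bin. A *design* is a list of stages. It is *rectangular* if each kernel is a product of subgroups of $\mathbb Z_{N_x}$ and $\mathbb Z_{N_y}$, as in [1].

The *$t$-peeling decoder* repeatedly finds a bin with at most $t$ remaining coefficients and removes them from all stages. The decoder of [1] has $t=1$. A *$t$-stopping set* is a non-empty set $T\subseteq G$ such that every bin meeting $T$ contains more than $t$ points of $T$. Decoding fails exactly when $S$ contains one.

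**Lemma II.1.** *Suppose the prime factors of $N$ are bounded. For a design with $O(1)$ stages and $O(k)$ bins, $t$-peeling can almost surely be carried out from $O(k)$ fixed samples. The expected time is $O(k\log k)$ for $t=1$, and $O(k\log N)$ for any fixed $t$.*

The proof is in Appendix A.

Fix a constant $C\ge1$. Let $F_t$ be the least failure probability of $t$-peeling over designs with at most $Ck$ bins in total. Let $F^{\rm rect}$ be the same quantity for rectangular designs and $t=1$. Implied constants may depend on $C$, on $t$, on the primes and on the constants in the hypotheses.

Finally, a *line* of $\mathbb Z_{p^j}^2$ is a coset of a cyclic subgroup of order $p^j$. A *$t$-pattern* is a non-empty subset that every line meets in either $0$ or more than $t$ points. Multiplication by $p$ carries patterns in $\mathbb Z_{p^j}^2$ to patterns in $\mathbb Z_{p^{j+1}}^2$. Define
$$\sigma(p,t)=\text{the least size of a $t$-pattern in }\mathbb Z_{p^j}^2,\text{ over all }j\ge1.$$

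## III. Main Results

The upper bounds below hold for every sufficiently large $C$ and use $O(1)$ stages. The lower bounds hold for every $C$ and use only that each single stage has at most $Ck$ bins. They therefore allow any number of stages, any delays, and lattices chosen after seeing the signal.

**Theorem III.1 (dense range).** *Fix $t$ and a finite set $P$ of primes containing every prime factor of $N$. For $p\in P$, let $W_p$ be the largest power of $p$ dividing both sides, and assume $N/k=O(W_p)$. Put $\sigma=\prod_{p\in P}\sigma(p,t)$. There is a constant $\gamma=\gamma(P,t)>0$ such that*
$$F_t\sim1-\exp\!\big(-\gamma\,k^\sigma/N^{\sigma-1}\big).$$

When both sides are powers of one prime, the hypothesis says that $k=\Omega(L)$. The next theorem covers the other case.

**Theorem III.2 (sparse range).** *If both sides are powers of $p$ and $k=o(L)$, then*
$$F_t=\Theta\Big(\min\Big\{1,\ \frac{k}{\min(k,W)^t}\Big\}\Big).$$

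*Proof of Theorems III.1 and III.2.* See Section IV for the lower bounds and Appendix C for the upper bounds. ∎

Let $u_p$ be the least size of a non-empty subset of the projective plane $\mathrm{PG}(2,p)$ that no line meets in exactly one point.

**Proposition III.3.**

1. *$\sigma(p,1)=u_p$.*
2. *$(t+1)^2\le\sigma(p,t)\le p^2t^2$.*
3. *If $t+1$ is a power of $p$, then $\sigma(p,t)=(t+1)^2$ and $\gamma(\{p\},t)=(t+1)^{-2}$.*

*Proof.* See Appendix B. ∎

For $t=1$, Theorem III.2 gives $F_1=\Theta(1)$. Combining the three statements yields the window.

**Corollary III.4.** *Let both sides be powers of $p$. There is a constant $C$ with $F_1\to0$ if and only if $k=\Omega(L)$ and $k=o(N^{1-1/u_p})$. For $p=2$ and $k=\Omega(L)$, we have $F_1\sim1-e^{-k^4/4N^3}$.*

The values of $u_p$ for odd $p$ in the following table are from [9], [10]. Finding $u_p$ in general is an open problem [10], and by the corollary it is equivalent to finding the sparsity limit of peeling.

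| Side length | $2^m$ | $3^m$ | $5^m$ | $7^m$ | $11^m$ | $6^m$ | $10^m$ |
|---|---|---|---|---|---|---|---|
| $\sigma$ for $t=1$ | 4 | 6 | 10 | 12 | 18 | 24 | 40 |
| Critical exponent | 3/4 | 5/6 | 9/10 | 11/12 | 17/18 | 23/24 | 39/40 |

For $t\ge2$, a square prime-power image has no lower obstruction. Sparsity $k=N^\delta$ is then decodable exactly when $\delta<1-1/\sigma(p,t)$. So $t=\Theta((1-\delta)^{-1/2})$ is necessary and sufficient as $\delta\to1$. For example, $t=3$ raises the exponent of power-of-two images to $15/16$.

The next result shows that slanted lattices are essential. The rectangular architecture of [1] has critical exponent $2/3$ for every prime.

**Theorem III.5 (rectangular lattices).** *Let both sides be powers of $p$ and let $k=\Omega(L)$. Then $F^{\rm rect}=\Omega(\min\{1,N\rho^3\})$. For each $\epsilon>0$ and large enough $C$, we have $F^{\rm rect}=O(N\rho^{3-\epsilon})$.*

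*Proof.* See Section IV and Appendix C. ∎

For $p=2$, one slanted lattice is enough. Let
$$\lambda^*=\min_{y>0}\frac{y}{(1-e^{-y})^2}\approx2.455,$$
the reciprocal of the three-stage threshold $0.4073$ quoted in [1].

**Theorem III.6 (three stages).** *Let both sides be powers of two. Fix $\lambda<\lambda^*$, assume $k\ge\lambda L$, and let $M$ be the largest power of two with $\rho M\le\lambda$. Read only the pixels $(a,b)$ for which $a$, $b$ or $a+b$ is congruent to $0$ or $1$ modulo $M$. Singleton peeling then has the following properties.*

1. ***Samples:*** *at most $6N/M$. For $\lambda=2.45$ this is less than $4.9k$, and less than $2.45k$ when $\rho M=\lambda$.*
2. ***Time:*** *$O(k\log k)$ in expectation.*
3. ***Failure probability:*** *$O(k^4/N^3)$.*

*Proof.* See Section V and Appendix D. ∎

These results also hold for a uniformly random support of size exactly $k$. Indeed, failure is an increasing event, and $|S|$ is within a factor $1\pm\epsilon$ of its mean except with probability $e^{-\Omega(k)}$. All the bounds above are at least $k^{-O(1)}$.

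## IV. Stopping Sets Common to All Lattices

Consider an $8\times8$ spectrum supported on
$$(1,2),\ (5,2),\ (1,6),\ (5,6).$$
Every non-trivial subgroup contains $(4,0)$, $(0,4)$ or $(4,4)$. Each of these elements pairs up the four frequencies, so no lattice that omits any pixel isolates one of them.

Every power-of-two spectrum splits into $N/4$ such quadruples. Singleton peeling therefore fails with probability at least $1-(1-\rho^4)^{N/4}$. For a $512\times512$ image with $\rho=1/16$, this is about $63\%$. The three lower bounds extend this observation.

### A. The dense range

Fix $J\ge4\sigma$ large enough that $\mathbb Z_{p^{J-1}}^2$ contains a $t$-pattern of size $\sigma(p,t)$ for each $p\in P$. Since $W_p\to\infty$, we may put
$$H_p=G[p^{J-1}]\cong\mathbb Z_{p^{J-1}}^2,\qquad H=\bigoplus_{p\in P}H_p.$$
Call a non-empty subset of a coset of $H$ *universal* if, for each $p$, it meets every coset of $H_p$ in the empty set or in a translate of a $t$-pattern.

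A universal set has at least $\sigma$ points. To see this, take one non-empty intersection with a coset of $H_p$. It has at least $\sigma(p,t)$ points, and they lie in distinct cosets of the sum of the other $H_{p'}$. Apply induction on $|P|$ in each of those cosets. A product of smallest patterns has exactly $\sigma$ points.

Let $\gamma|H|$ be the number of universal subsets of $H$ of size $\sigma$. Let $E$ be the event that $S$ contains a universal set. The cosets of $H$ are independent, so
$$\Pr(E)=1-\big(1-(\gamma|H|+O(\rho))\rho^\sigma\big)^{N/|H|}\sim1-e^{-\gamma N\rho^\sigma}.\tag{1}$$

Every admissible kernel $K$ has order at least $1/(C\rho)\to\infty$. It is generated by two elements and involves only primes in $P$. For large $N$ it therefore has an element of order $p^{J-1}$ for some $p\in P$, and so contains a line of $H_p$ through the origin. Hence a universal set is a $t$-stopping set for every design, and $F_t\ge\Pr(E)$. ∎

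### B. The sparse range

Put $Q=\min(k,W)$, and let $B$ be the least power of $p$ with $B\ge Ck$. The index of every admissible kernel divides $B$, so every kernel contains $BG=\{Bf:f\in G\}$. Any $t+1$ points in one coset of $BG$ thus form a $t$-stopping set.

There are $R=B\min(B,W)=\Theta(kQ)$ cosets. Each has $h=N/R\ge L/B\to\infty$ elements, and $\rho h=k/R\le1$. A given coset contains $t+1$ points of $S$ with probability at least
$$\binom h{t+1}\rho^{t+1}(1-\rho)^h=\Omega(Q^{-t-1}).$$
By independence, $F_t\ge1-\exp(-\Omega(kQ^{-t}))$. ∎

### C. Rectangular lattices

Let $M=\Theta(1/\rho)$ be the largest power of $p$ not exceeding $\min\{W,1/(C\rho)\}$. Put $e=(N_x/p,0)$, and let $V$ be the subgroup of order $M$ of $\{0\}\times\mathbb Z_{N_y}$.

An admissible rectangular kernel contains $e$ unless its first factor is trivial, in which case it contains $V$. So $\{f,f+e,f',f'+e\}$ is a $1$-stopping set whenever $0\ne f'-f\in V$.

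Each of the $N/(pM)$ cosets of $\langle e\rangle+V$ contains $M$ disjoint pairs $\{f+v,f+v+e\}$ with $v\in V$. At least two of these pairs lie in $S$ with probability $\Omega(M^2\rho^4)$. By independence, $F^{\rm rect}\ge1-\exp(-\Omega(N\rho^3))$. ∎

## V. FFAST Architectures for Prime-Power Dimensions

### A. Rows, columns and diagonals

In Theorem III.6 we have $M\le W$, and the three kernels are generated by
$$(N_x/M,\,0),\qquad(0,\,N_y/M),\qquad(N_x/M,\,N_y/M).$$
Their lattices are $a\equiv0$, $b\equiv0$ and $a+b\equiv0\pmod M$.

Within a bin of the first or third stage, a frequency is determined by $f_x$. The delays $(0,0)$ and $(1,0)$ therefore suffice for the ratio test of [1]. The second stage uses $(0,0)$ and $(0,1)$. This gives the stated sample set. Six FFTs of size $N/M$ and $O(k)$ expected ratio tests give the stated time.

### B. Fans of lattices

Let $M\ge p^J$ be a power of $p$. The *fan of depth $J$* in $\mathbb Z_M^2$ consists of the $(p+1)p^{J-1}$ cyclic subgroups generated by
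$$(1,a),\quad0\le a<p^J,\qquad\text{and}\qquad(pa,1),\quad0\le a<p^{J-1}.$$
Let $H_p$ denote the $p^{J-1}$-torsion subgroup of $\mathbb Z_M^2$. The fan has two properties.

- **(F1)** Each cyclic subgroup of order $p^J$ lies in exactly one member. Hence distinct members intersect inside $H_p$, and every line of $H_p$ through the origin equals $K\cap H_p$ for some member $K$.
- **(F2)** For each member $K$ and each $1\le i\le J$, some member $K^i$ satisfies $|K^i\cap K|=p^{i-1}$.

For (F2), change the free coordinate of the generator by $p^{i-1}$ modulo $p^J$. When $i=1$, use a member of the other type instead.

The next lemma says that a fan has no small stopping sets beyond the unavoidable ones. It applies in any group containing $\mathbb Z_M^2$.

**Lemma V.1.** *If $T$ is a $t$-stopping set for the fan and $|T|\le J$, then $T\cap(f+H_p)$ is a translate of a $t$-pattern for every $f\in T$.*

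*Proof.* By (F1), it suffices to show that for every $f\in T$ and every member $K$, at least $t$ other points of $T$ lie in $f+(K\cap H_p)$. Suppose not.

The bin $f+K^i$ contains at least $t$ other points of $T$, and $K^i\cap K\subseteq K\cap H_p$. So there is $f_i\in T$ with $f_i-f\in K^i\setminus K$.

Let $i<j$. The member $K^j$ contains the subgroup of $K$ of order $p^i$, while $K^i$ does not. Since $K^j$ is cyclic, this forces $K^i\cap K^j\subseteq K$, and so $f_i\ne f_j$. Thus $|T|\ge J+1$, a contradiction. ∎

## VI. Conclusion

On prime-power images, slanted lattices replace the CRT within an exactly determined range of sparsities. Both ends of that range are caused by small configurations that every lattice aliases. In the dense range, a bounded number of stages is asymptotically as reliable as all admissible lattices used together. It remains to treat the intermediate sparsities for sizes with several prime factors, and to evaluate $\sigma(p,t)$ for general $t$.

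## Appendix A. Proof of Lemma II.1

Use the delays $\tau\in\{0,\dots,2t-1\}^2$. Any $2t$ of the vectors $(\chi_f(\tau))_\tau$ are linearly independent, because a product of $2t-1$ linear factors in the two coordinate phases can vanish at all but one of the frequencies. So a bin observation has at most one representation by $t$ or fewer frequencies.

If more than $t$ frequencies remain in a bin, its observation has a density on a space of dimension greater than $t$. Almost surely it then has no such representation. There are finitely many possible remaining sets, so this holds throughout decoding.

For $t=1$, the ratio test finds the representation. For larger $t$, Prony's method along each axis gives a polynomial of degree at most $t$ whose roots are almost surely the coordinate phases. These are roots of unity of order dividing $N$.

The roots can be found in $O(\log N)$ operations by the classical Graeffe method. Raise the companion matrix to successive prime powers until every eigenvalue is $1$. Then go back through the powers, testing $O(1)$ candidate eigenvalues at each step.

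A linear solve on the at most $t^2$ candidate frequencies, followed by a check against all delays, completes the test. Decoding needs $O(k+|S|)$ tests, and the short FFTs cost $O(k\log k)$. ∎

## Appendix B. Proof of Proposition III.3

**Part 1.** Two parallel lines form a $1$-pattern of size $2p$ in $\mathbb Z_p^2$. Every $1$-pattern there is a set without tangents in $\mathrm{PG}(2,p)$, so $u_p\le2p$. Conversely, a set without tangents of size $u_p$ meets at most $u_p(p+1)/2\le p^2+p$ projective lines. It therefore misses a line and is a $1$-pattern in an affine plane. Thus $u_p$ is the minimum for $j=1$.

Now let $T\subseteq\mathbb Z_{p^j}^2$ be a $1$-pattern with $j\ge2$ and $|T|\le2p$. Suppose some $f\in T$ and some subgroup $Z$ of order $p$ satisfy $T\cap(f+Z)=\{f\}$.

Consider the $p$ cyclic subgroups of order $p^2$ containing $Z$, together with the other $p$ subgroups of order $p$. Extend each to a line through the origin. Each such line supplies a point $f'\in T\setminus\{f\}$ for which $\langle f'-f\rangle$ contains the chosen subgroup. A cyclic group contains at most one of these $2p$ subgroups, so $|T|\ge2p+1$, a contradiction.

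Hence $T$ meets a coset of the $p$-torsion subgroup in a $1$-pattern of $\mathbb Z_p^2$, and $|T|\ge u_p$.

**Parts 2 and 3.** Fix a point $f$ of a $t$-pattern of size $s$. There are $p^{2i}-p^{2i-2}$ points whose difference from $f$ has order $p^i$. Each lies on a fraction $1/((p+1)p^{i-1})$ of the lines through $f$. Over the other points of the pattern, these fractions must sum to at least $t$.

The sum is largest when differences of smallest order are used first. It then equals $p^i-1$ at $s=p^{2i}$ and is linear in $s$ between these values. By concavity, $t\le\sqrt s-1$.

The whole plane $\mathbb Z_{p^i}^2$ is a $t$-pattern as soon as $p^i\ge t+1$, and the least such power is at most $pt$. This proves part 2.

If $t+1=p^i$, equality $s=(t+1)^2$ forces the pattern to be a coset of the $p^i$-torsion subgroup. This gives both values in part 3. ∎

## Appendix C. Upper Bounds in Theorems III.1, III.2 and III.5

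Join two frequencies if they share a bin. Each connected component of a stopping set is again a stopping set, so it suffices to consider connected sets.

List a connected set in breadth-first order as $f_1,\dots,f_s$. Let $I_j$ be the set of stages in which the bin of $f_j$ contains an earlier point. For $j\ge2$ this set is non-empty, and we define
$$w_j=\rho\,\Big|\bigcap_{i\in I_j}K_i\Big|.$$

**Lemma C.1.** *Fix $d$ and $g$, and suppose that $8d\rho|K_i|\le1$ for all $i$. Consider connected sets with a breadth-first order in which $\prod_{j\in A}w_j\le\eta$ for some $A\subseteq\{2,\dots,s\}$ with $|A|\le g$. The probability that $S$ contains such a set is $O(k\eta)$.*

*Proof.* There are at most $4^{s-1}$ choices for the breadth-first plane tree and $s^g$ choices for $A$. For each $j\in A$, specify $I_j$, together with an earlier point sharing the bin of $f_j$ in each stage of $I_j$. This gives at most $s^{dg}$ further choices.

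Given these data, $f_1$ has $N$ possible positions. A point $f_j$ with $j\in A$ has at most $w_j/\rho$. Every other point shares a bin with its parent, and so has at most $1/(8\rho)$. Multiplying by $\rho^s$ and summing over $s$ gives at most
$$k\eta\,8^g\sum_{s\ge1}s^{g(d+1)}2^{-(s-1)}=O(k\eta).\qquad∎$$

A stopping set of size $s$ occupies at most $s/2$ bins in each stage. Therefore
$$\sum_j|I_j|\ge sd/2.\tag{2}$$
If $n_2$ indices have $|I_j|\ge2$, then (2) gives $n_2d+s-n_2\ge sd/2$. Consequently
$$n_2\ge s/4\qquad\text{whenever }d\ge3.\tag{3}$$

**Theorem III.1.** Take $J$, $H$ and $E$ as in Section IV-A, and put $d=\sum_{p\in P}(p+1)p^{J-1}$. For each $p$, choose a power $M_p\le W_p$ of $p$ with $M_p=\Theta(1/\rho)$ and $8d\rho M_p\le1$. Use as kernels the fans of depth $J$ in all the groups $G[M_p]\cong\mathbb Z_{M_p}^2$. The design has $O(k)$ bins, and any two kernels intersect inside $H$.

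By (3), a connected stopping set with at least $4\sigma$ points has $\sigma$ indices with $w_j\le\rho|H|$. By Lemma C.1, such a set occurs with probability $O(k\rho^\sigma)$.

A smaller stopping set has at most $J$ points. Apply Lemma V.1 for each prime. Every non-empty intersection of the set with a coset of $H$ is then universal, so $E$ occurs.

With $\mu=N\rho^\sigma$, we obtain $F_t\le\Pr(E)+O(\rho\mu)$. If $\mu\le\rho^{-1/2}$, the error term is $o(\min\{1,\mu\})$. Otherwise $\Pr(E)\to1$. Together with (1), this proves the theorem. ∎

**Theorem III.2.** Put $Q=\min(k,W)$. We may assume $Q\to\infty$, since the bound is trivial for bounded $Q$. Choose a fixed $J$ with $d=(p+1)p^{J-1}\ge4t$, and let $B$ be the least power of $p$ with $B\ge8dk$. For large $N$ we have $B\le L$, so
$$\bar G=G/BG\cong\mathbb Z_B\times\mathbb Z_M,\qquad M=\min(B,W)=\Theta(Q).$$
Use as kernels the preimages in $G$ of the fan of depth $J$ in $\bar G[M]$. Each stage has $B$ bins, so Lemma C.1 applies. Any two kernels intersect inside the preimage $H'$ of $\bar G[p^{J-1}]$, and $\rho|H'|=O(1/Q)$.

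By (3) and Lemma C.1, a connected stopping set with at least $4t$ points occurs with probability $O(kQ^{-t})$.

Now let $f$ belong to a smaller stopping set. Each of its points outside $f+H'$ shares at most one bin with $f$. Since $d\ge4t$, some bin of $f$ contains none of them. Hence $f+H'$ contains $t+1$ points of $S$. The probability that any coset of $H'$ does so is at most
$$(N/|H'|)(\rho|H'|)^{t+1}=O(kQ^{-t}).\qquad∎$$

**Theorem III.5.** Fix an integer $D\ge1/\epsilon$ and put $d=D+1$. Choose a power $r$ of $p$ such that $M=r^D$ satisfies $M\le W$, $M=\Theta(1/\rho)$ and $8d\rho M\le1$. Use the rectangular kernels
$$K_i\cong\mathbb Z_{r^i}\times\mathbb Z_{r^{D-i}},\qquad0\le i\le D.$$
Any $n$ of them intersect in at most $Mr^{-(n-1)}$ elements, so $w_j\le r^{-(|I_j|-1)}$.

Since $K_0\cap K_D=\{0\}$, a stopping set meets at least two bins of $K_D$ and has $s\ge4$ points. By (2), a connected one satisfies
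$$\sum_{j\ge2}(|I_j|-1)\ge\frac{s(D-1)}2+1\ge2D-1.$$
Some set of at most $2D-1$ indices already contributes $2D-1$ to this sum. Lemma C.1 with $\eta=r^{-(2D-1)}$ gives failure probability $O(k\rho^{2-1/D})=O(N\rho^{3-\epsilon})$. ∎

## Appendix D. Proof of Theorem III.6

All three kernels lie in $G[M]\cong\mathbb Z_M^2$. Decoding therefore takes place separately in its $N/M^2$ cosets. Within a coset the bins are the rows, columns and diagonals, which we call lines. Two lines of different directions meet in exactly one cell.

By monotonicity, assume $\rho=\lambda/M$. We show that one coset contains a stopping set with probability $O(M^{-2})$. The total is then $O(N/M^4)=O(k^4/N^3)$.

In a stopping set, each point has a companion on each of its three lines. These three companions are distinct, so the size $s$ is at least $4$.

**Size four.** The set has the form $f+\{0,(a,0),(0,b),(c,c)\}$. Requiring companions for the other points forces $a=b=c=M/2$. There are $M^2/4$ such sets, and they contribute $O(M^{-2})$.

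**Sizes $5\le s\le\epsilon M$, where $\epsilon=148^{-8}$.** Given any ordering of the set, let $a_0$, $a_1$ and $a_2$ count the points for which, respectively, none, one, and at least two of their lines contain an earlier point. Such points have at most $M^2$, $3sM$ and $3s^2$ possible positions. Summing over the $3^s$ sequences of types, the expected number of ordered $s$-tuples in $S$ with $a_2-a_0\ge b$ is at most
$$(9\lambda s)^s(s/M)^b.\tag{4}$$

Now order a stopping set uniformly at random. A point precedes its three chosen companions with probability $1/4$. It follows at least two of them with probability $1/2$. Hence
$$\mathbb E(a_2-a_0)\ge s/4.$$

For $5\le s<16$, some ordering therefore has $a_2-a_0\ge2$, and (4) gives $O(M^{-2})$.

For $s\ge16$, use $a_2-a_0\le s$. At least $1/7$ of the orderings then have $a_2-a_0\ge s/8$. Since $9e\lambda<74$, the expected number of stopping sets of size $s$ is at most
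$$\frac7{s!}(9\lambda s)^s(s/M)^{s/8}\le7\cdot74^s(s/M)^{s/8}=O\big(s^22^{-s}M^{-2}\big).$$
These terms sum to $O(M^{-2})$.

**Sizes above $\epsilon M$.** Run $\ell$ rounds of parallel peeling, using only lines that initially contain at most $\Delta$ points. Let $Y$ be the number of survivors. Every stopping set survives, so it suffices to bound $\Pr(Y>\epsilon M)$.

Condition on $f\in S$ and explore $\ell$ steps along lines from $f$. The number of new points on each line tends to a Poisson variable of mean $\lambda$. While only boundedly many points have been found, a new point closes a cycle with probability $O(1/M)$. The neighbourhood of $f$ thus converges to a Poisson tree.

On that tree, with $\Delta=\infty$, the root survives with probability $(1-e^{-\lambda z_{\ell-1}})^3$, where
$$z_0=1,\qquad z_{i+1}=(1-e^{-\lambda z_i})^2.$$
The $z_i$ decrease to a fixed point, which is zero because $\lambda<\lambda^*$. Choosing first $\ell$ and then $\Delta$ large gives $\mathbb EY\le\epsilon M/2$ for all large $M$.

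Adding one point to $S$ affects other points only along lines holding at most $\Delta$ old points. In each round, the affected set, including the new point, grows by a factor of at most $1+3\Delta$. So $Y$ changes by at most $c=(1+3\Delta)^\ell$.

We now use the Bernstein form of the bounded differences inequality [12]. If a function $Y$ of $n$ independent Bernoulli($\rho$) variables changes by at most $c$ when one variable changes, then
$$\Pr(Y\ge\mathbb EY+y)\le\exp\Big(-\frac{y^2}{2c^2n\rho+2cy/3}\Big).$$
Here $n\rho=\lambda M$, and we take $y=\epsilon M/2$. This gives $\Pr(Y>\epsilon M)=e^{-\Omega(M)}$ and completes the proof. ∎
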